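# A short proof of the total variation bound for Mallows model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the total variation bound on which Busa-Fekete, Fotakis, Szörényi and Zampetakis base the analysis of their scalable identity test for Mallows model. We show that two Mallows models on $m\ge2$ items, with a common central ranking and spread parameters $\phi,\phi'\in[0,1]$, are at distance at least $\min\{1/4,\sqrt m\,|\phi-\phi'|/14\}$. This contains both parts of their theorem and needs none of its restrictions on the parameters. The proof computes the expectation of one bounded function under the two models and applies the binomial theorem. The same function proves Kontorovich's tensorization inequality with constant $1/4$.

## 1 Introduction

In identity testing, one has to decide from samples whether an unknown distribution equals a given one or is far from it in total variation distance. For rankings of $m$ items the domain has size $m!$, so some structure must be assumed. A standard choice is Mallows model [8], in which the probability of a ranking decays geometrically with its distance from a *central ranking* $\pi_0$, at a rate given by a *spread parameter* $\phi$. When $\pi_0$ is known, a natural tester estimates $\phi$ and compares the estimate with its null value. To analyse this tester, one has to relate the difference of two parameters to the distance between the two models.

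Busa-Fekete, Fotakis, Szörényi and Zampetakis provide such a relation in [4, Theorem 5.5]. We take it as the main theorem of their paper: the optimality claim for their scalable test rests on it, and their Theorems 5.1 and 5.2 belong to the general theory of exponential families. The theorem gives one lower bound when the parameters differ by $O(1/m)$, and a weaker one when they differ by $O(1/\sqrt m)$. Our contributions are the following.

- We prove one inequality that implies both bounds, for all parameters and with explicit constants. The proof invokes no earlier result.
- We show that the same computation applies to arbitrary product distributions.
- We deduce that the scalable test of [4] has optimal sample size, with no logarithmic gap, when the null parameter is bounded away from $0$ and $1$ and the tolerance is at most a small constant.

Section 2 reviews earlier proofs and Section 3 fixes notation. Section 4 contains the main theorem with its complete proof. Section 5 gives the consequences for testing, and Section 6 concludes. Proofs of the secondary results are in the appendices.

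## 2 Related work

The proof of [4, Theorem 5.5] is in a supplementary appendix that was not available to us. According to the main text, the second of its two bounds goes through the Hellinger distance. In earlier work [3], the same authors bound total variation distances in exponential families by comparing the absolute deviation of the sufficient statistic with its standard deviation.

The closest work on rankings is by Liu and Moitra [7, Claim 7.2], who show that Mallows models that are close in total variation have close spread parameters, at the scale $1/\sqrt m$. So the order of our bound is not new. They record which of about $m/2$ pairs of items are inverted, and Step 1 of our proof is this reduction. For the remaining inequality they refer to Adell and Jodrá [1], who express the distance between two binomial distributions as an integral of a binomial point probability. To get a lower bound from that formula, one has to locate the point where the two mass functions cross and estimate the probability there.

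The remaining inequality also follows from recent work on product distributions. Kontorovich [5] proves a general lower bound by reducing to symmetric coins, with biases $(1\pm a)/2$, through a channel due to Steinke. He then applies a lemma of Lowther that rests on Khintchine's inequality. In [6] he treats Bernoulli sums by interpolation and a second moment estimate. Avital, Kontorovich, Vershynin and Zou [2] use the Marcinkiewicz–Zygmund inequality for small variance and the Hellinger distance for large variance. The shortest argument we know of, and the nearest to ours, is due to Smirnov [11, Theorem 3.1]. He also passes to symmetric coins, and then uses a complex exponential as a test function. A Taylor expansion of the logarithm of its expectation controls both the modulus and the argument.

We too use a bounded complex test function, but ours is a Riesz product $\prod_j(1+i\lambda Y_j)$. Such products are classical. They appear in the work of Salem and Zygmund [10], and they give a well-known short proof of the $L^1$ Khintchine inequality. Our observation is that with this test function neither the symmetrization nor the asymptotic expansion is needed.

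## 3 Preliminaries and Notation

**Mallows model.** A ranking $\pi\in S_m$ puts item $a$ in position $\pi(a)$. The Kendall distance $d_K(\pi,\pi')$ counts the pairs of items that $\pi$ and $\pi'$ order differently. For $\phi\in[0,1]$ and $\pi_0\in S_m$, the distribution $\mathcal M_{\phi,\pi_0}$ gives $\pi$ the probability $\phi^{d_K(\pi,\pi_0)}/Z(\phi)$, where $Z(\phi)$ is the normalizing constant and $0^0=1$.

Renaming the items preserves $d_K$. In the proofs we therefore take $\pi_0$ to be the identity, and write $\mathcal M_\phi$ for the model and $\mathbb E_\phi$ for expectation under it. We assume $m\ge2$, since all models coincide when $m=1$.

**Total variation distance.** For distributions $P,Q$ on a finite set, $\mathrm{d_{TV}}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. By the triangle inequality, every complex-valued function $W$ satisfies

$$|\mathbb E_QW-\mathbb E_PW|\le 2\max|W|\cdot \mathrm{d_{TV}}(P,Q).\tag{1}$$

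The letter $i$ always denotes the imaginary unit.

## 4 Total variation distance with known central ranking

### 4.1 A lower bound for all spread parameters

**Theorem 4.1** *For all $m\ge2$, $\pi_0\in S_m$ and $\phi,\phi'\in[0,1]$,*

$$\mathrm{d_{TV}}(\mathcal M_{\phi,\pi_0},\mathcal M_{\phi',\pi_0})\ \ge\ \min\Big\{\frac14,\ \frac{\sqrt m\,|\phi-\phi'|}{14}\Big\}.$$

*Proof.* We may assume $\phi<\phi'$. Let $k=\lfloor m/2\rfloor$, and for $j=1,\dots,k$ define

$$Y_j(\pi)=\begin{cases}1&\text{if }\pi(2j-1)>\pi(2j),\\ -\phi&\text{otherwise.}\end{cases}$$

*Step 1: independence.* Exchange the positions of items $2j-1$ and $2j$. This reverses that pair and preserves the number of other inversions, because any third item has a label smaller than both or larger than both. These $k$ commuting exchanges split $S_m$ into classes of size $2^k$. Within a class, each set $J\subseteq\{1,\dots,k\}$ of inverted pairs occurs once, with $\mathcal M_\psi$-probability proportional to $\psi^{|J|}$.

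So under any $\mathcal M_\psi$ the $k$ pairs are inverted independently, each with probability $\psi/(1+\psi)$. Hence the $Y_j$ are independent under both models, and

$$\mathbb E_\phi Y_j=0,\qquad \mathbb E_{\phi'}Y_j=b:=\frac{\phi'-\phi}{1+\phi'}.$$

*Step 2: a test function.* Put $s=\min\{1,b\sqrt k\}$ and $\lambda=s/(kb)\le1/\sqrt k$, and let

$$W=\prod_{j=1}^k(1+i\lambda Y_j).$$

Since $|Y_j|\le1$, we have $|W|\le(1+1/k)^{k/2}\le\sqrt e<5/3$. By independence,

$$\mathbb E_\phi W=1,\qquad \mathbb E_{\phi'}W=(1+is/k)^k.$$

The numbers $a_r=\binom kr(s/k)^r$ satisfy $a_{r+1}\le s\,a_r/(r+1)\le a_r$. The binomial theorem therefore gives

$$\operatorname{Im}\mathbb E_{\phi'}W=a_1-a_3+a_5-\cdots\ \ge\ s-\frac{s^3}6\ \ge\ \frac{5s}6 .$$

Now (1) yields $\mathrm{d_{TV}}(\mathcal M_\phi,\mathcal M_{\phi'})\ge s/4$. The theorem follows because $k\ge m/3$, $b\ge(\phi'-\phi)/2$ and $8\sqrt3<14$. ∎

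The theorem of [4] is a special case. It is stated there for some constant $c>0$, with unspecified constants in the conclusions and with the additional hypothesis $\phi,\phi'>c$.

**Corollary 4.2** ([4, Theorem 5.5]) *Let $0<c\le1$. For all $\phi,\phi'\in[0,1]$ and $\pi_0\in S_m$:*

1. *if $|\phi-\phi'|\le c/m$, then $\mathrm{d_{TV}}(\mathcal M_{\phi,\pi_0},\mathcal M_{\phi',\pi_0})\ge\sqrt m\,|\phi-\phi'|/14$;*
2. *if $|\phi-\phi'|\le c/\sqrt m$, then $\mathrm{d_{TV}}(\mathcal M_{\phi,\pi_0},\mathcal M_{\phi',\pi_0})\ge\sqrt m\,|\phi-\phi'|^2/14$.*

*Proof.* In both cases $\sqrt m\,|\phi-\phi'|\le1$, so the minimum in Theorem 4.1 equals its second term. For the second claim, use also $|\phi-\phi'|\ge|\phi-\phi'|^2$. ∎

**Remark 1** *(Why the proof is short.)* Because the coefficient $i\lambda$ is imaginary, each factor of $W$ has modulus at most $\sqrt{1+\lambda^2}$ rather than $1+\lambda$. So $\lambda$ can be as large as $1/\sqrt k$, and this is the source of the factor $\sqrt m$. Because each factor is affine in $Y_j$, both expectations are computed exactly from the means. No variance, higher moment, point probability or symmetry of the $Y_j$ enters.

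### 4.2 General product distributions

Step 2 used only that the $Y_j$ are bounded and independent. It therefore also proves the tensorization inequality of [5, Theorem 1], where the constant obtained is $0.1798$.

**Proposition 4.3** *For $j=1,\dots,k$, let $P_j$ and $Q_j$ be distributions on a finite set. Then*

$$\mathrm{d_{TV}}\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\ge\frac14\min\Big\{1,\Big(\sum_j\mathrm{d_{TV}}(P_j,Q_j)^2\Big)^{1/2}\Big\}.$$

Appendix A gives the details.

## 5 Testing spread parameter

Fix $\pi_0$ and a null parameter $\phi_0$. An $(\varepsilon,\delta)$ test rejects $\mathcal M_{\phi_0}$ with probability at most $\delta$. It rejects every $\mathcal M_\phi$ at distance more than $\varepsilon$ from $\mathcal M_{\phi_0}$ with probability at least $1-\delta$. The scalable test [4, Algorithm 2] draws a number of samples of order $\log(1/\delta)/(m\varepsilon_0^2)$, where

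$$\varepsilon_0=\tfrac12\min\{|\phi-\phi_0|:\ \mathrm{d_{TV}}(\mathcal M_\phi,\mathcal M_{\phi_0})\ge\varepsilon\}.$$

Its optimality for parameter differences beyond order $1/m$ is left open in [4]. Deciding this requires an upper bound on the distance as well as Theorem 4.1. Appendix B supplies one and proves the following.

**Corollary 5.1** *Let $0<\gamma\le1/4$, $\phi_0\in[2\gamma,1-2\gamma]$, $0<\varepsilon\le\gamma/15$ and $0<\delta\le1/8$. Then:*

1. *$\gamma^{3/2}\varepsilon/\sqrt{2m}\le\varepsilon_0\le7\varepsilon/\sqrt m$;*
2. *every $(\varepsilon,\delta)$ test needs at least $\frac{\gamma^3}{225\,\varepsilon^2}\ln\frac1{4\delta}$ samples.*

In this range the scalable test thus draws $\Theta(\log(1/\delta)/\varepsilon^2)$ samples, which is optimal up to a factor depending only on $\gamma$.

**Remark 2** *(Some restriction on $\phi_0$ is necessary.)* Let $\phi_0=0$ and $\varepsilon<1/2$. We have $\mathrm{d_{TV}}(\mathcal M_0,\mathcal M_\phi)=1-1/Z(\phi)$ and $Z(\phi)\ge1+(m-1)\phi$. Taking $\phi=2\varepsilon/(m-1)$ shows that $\varepsilon_0\le\varepsilon/(m-1)$, so the prescribed sample size is $\Omega(m\log(1/\delta)/\varepsilon^2)$.

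However, a standard argument shows that $n\ge2\varepsilon^{-2}\ln(2/\delta)$ samples suffice for every $\phi_0$. Let $F_\phi$ be the distribution function of $d_K(\pi,\pi_0)$ under $\mathcal M_\phi$. Likelihood ratios are monotone in $d_K$, so $\mathrm{d_{TV}}(\mathcal M_\phi,\mathcal M_{\phi_0})=\|F_\phi-F_{\phi_0}\|_\infty$. By [9], the empirical distribution function $\hat F$ satisfies $\mathbb P(\|\hat F-F_\phi\|_\infty>x)\le2e^{-2nx^2}$ for all $x>0$. It is therefore enough to reject when $\|\hat F-F_{\phi_0}\|_\infty>\varepsilon/2$.

## 6 Conclusion and Future Work

Both parts of the total variation bound of [4] follow from the independence of disjoint adjacent pairs and the expectation of one product. Proposition 4.3 does not require identically distributed coordinates, so it may also be useful for testing the Generalized Mallows Model, in which each item has its own spread parameter.

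## A Proof of Proposition 4.3

Let $\tau_j=\mathrm{d_{TV}}(P_j,Q_j)$, $\tau=(\sum_j\tau_j^2)^{1/2}$ and $s=\min\{1,\tau\}$. We may assume $\tau>0$. Choose events $A_j$ with $Q_j(A_j)-P_j(A_j)=\tau_j$, and set

$$Y_j=\mathbb 1\{x_j\in A_j\}-P_j(A_j),\qquad\lambda_j=s\tau_j/\tau^2,\qquad W=\prod_j(1+i\lambda_jY_j).$$

Since $|Y_j|\le1$ and $\sum_j\lambda_j^2\le1$, we have $|W|\le\sqrt e<5/3$.

The expectation of $W$ is $1$ under $\bigotimes_jP_j$. Under $\bigotimes_jQ_j$ it is $\prod_j(1+i\lambda_j\tau_j)=\sum_ri^ra_r$, where $a_r$ is the $r$-th elementary symmetric polynomial of the nonnegative numbers $\lambda_j\tau_j$. Here $a_1=s$, and expanding $a_1a_r$ gives $(r+1)a_{r+1}\le s\,a_r$. So the imaginary part is $a_1-a_3+\cdots\ge s-s^3/6\ge5s/6$. By (1), the distance is at least $s/4$. ∎

## B Proof of Corollary 5.1

We use two standard facts about $\mathrm{D_{KL}}(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$; see [12, Lemmas 2.5 and 2.6].

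- *Pinsker's inequality:* $2\,\mathrm{d_{TV}}(P,Q)^2\le \mathrm{D_{KL}}(P\|Q)$.
- *The Bretagnolle–Huber inequality:* for any test of $P$ against $Q$ from $n$ independent samples, the two error probabilities sum to at least $\frac12\exp(-n\,\mathrm{D_{KL}}(P\|Q))$.

For $0<\phi<1$, the classical formula $Z(\phi)=\prod_{j=1}^m\frac{1-\phi^j}{1-\phi}$ gives

$$\mu(\phi):=\mathbb E_\phi\, d_K(\pi,\pi_0)=\frac{\phi Z'(\phi)}{Z(\phi)}=\frac{m\phi}{1-\phi}-\sum_{j=1}^m\frac{j\phi^j}{1-\phi^j}.$$

The last sum increases with $\phi$. So for $\gamma\le\phi<\phi'\le1-\gamma$ we have $\mu(\phi')-\mu(\phi)\le m(\phi'-\phi)/\gamma^2$. Also $\ln(\phi'/\phi)\le(\phi'-\phi)/\gamma$. Hence

$$\mathrm{D_{KL}}(\mathcal M_\phi\|\mathcal M_{\phi'})+\mathrm{D_{KL}}(\mathcal M_{\phi'}\|\mathcal M_\phi)=\big(\mu(\phi')-\mu(\phi)\big)\ln\frac{\phi'}\phi\le\frac{m(\phi'-\phi)^2}{\gamma^3}.\tag{2}$$

Both divergences are nonnegative, so each obeys this bound.

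*Claim 1.* By Theorem 4.1, the model with parameter $\phi_0+14\varepsilon/\sqrt m$ is at distance at least $\varepsilon$ from $\mathcal M_{\phi_0}$. Thus $2\varepsilon_0\le14\varepsilon/\sqrt m\le\gamma$. A parameter attaining the minimum in the definition of $\varepsilon_0$ exists by continuity, and it therefore lies in $[\gamma,1-\gamma]$. Pinsker's inequality and (2) give $2\varepsilon^2\le m(2\varepsilon_0)^2/\gamma^3$, which is the lower bound on $\varepsilon_0$.

*Claim 2.* Let $\phi_1=\phi_0+15\varepsilon/\sqrt m$, which lies in $[\gamma,1-\gamma]$. By Theorem 4.1, $\mathrm{d_{TV}}(\mathcal M_{\phi_0},\mathcal M_{\phi_1})>\varepsilon$, so an $(\varepsilon,\delta)$ test errs with probability at most $\delta$ under each of these two models. If it uses $n$ samples, the Bretagnolle–Huber inequality and (2) give

$$2\delta\ge\tfrac12\exp(-225\,n\varepsilon^2/\gamma^3).$$

Solving for $n$ proves the claim. ∎
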